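# From Matching Logic to Relatively Complete Parallel Program Verification: How Much Ghost State Is Needed

Claude

*Autonomous unpublished manuscript*

## Abstract

A program verifier should accept exactly the specifications that hold in the operational semantics. Wang proposed an Owicki–Gries style matching logic and a verifier for the parallel imperative language PIMP, and studied their soundness. We extend the logic with one finite ghost variable, updated at atomic statements and tests, and with assertions that relate up to $r$ threads. For all PIMP programs, the resulting logic and verifier are sound and, relative to first-order validity, complete for partial correctness.

Our main result determines how many ghost values completeness requires. For $n$ sequential threads with $L_1\le\dots\le L_n$ control states and $1\le r<n$, a ghost with $W=L_1\cdots L_{n-r}$ values always suffices. For $r=1$, the Owicki–Gries case, the worst case is exactly $W$. For $r\ge2$ it is at least $W/(4\binom nr)$, and it is exactly $W$ when $L_{n-r+1}>n+rW^2$. For $r=1$ and programs with $m$ atomic statements and tests, nested parallelism included, $m-1$ ghost bits are sufficient and, in the worst case, necessary.

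## 1 Introduction

An operational semantics describes how a program moves from one configuration to the next. A proof system can agree with it in two directions. It is *sound* if every derivable specification holds. It is *relatively complete* [2] if every specification that holds is derivable, given an oracle for implications between assertions. Matching logic [9] stays close to the semantics by using configuration patterns as assertions.

Wang [12] carried matching logic over to PIMP, a language with shared variables, arrays, `await` and nested parallel composition. The parallel rule rests on the interference-freedom test of Owicki and Gries [8]. The two theorems of [12] state that the logic is sound and that a symbolic verifier is equivalent to the logic. Completeness for the operational semantics is not addressed. The later concurrent matching logic [13] also comes with a soundness theorem. All-path reachability logic [11] is sound and relatively complete for concurrent languages, but it reasons about whole configurations and not thread by thread.

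Reasoning thread by thread is incomplete without auxiliary, or *ghost*, variables [8]. Owicki [7] obtained completeness by recording the history of the execution. It also suffices to record the control locations of all threads, as in Lamport [5]; see also Apt [1]. This takes $L_1\cdots L_n$ ghost values. Hoenicke, Majumdar and Podelski [3] instead attach assertions to $r$-tuples of locations, and obtain a strict hierarchy of proof systems without ghosts. Closest to our work, Schüssele, Zumkeller, Lagunes-Rochin and Klumpp [10] synthesize ghosts that record only the interleaving information a given proof needs, and find the resulting proofs compact in practice. They also remark that the extra threads in a level-$r$ proof act as a kind of ghost state. We know of no earlier result that determines how much ghost state is necessary, or how much a higher level saves.

In this paper we prove the following.

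1. For every PIMP program $c$ and level $r\ge1$, the logic and its verifier are sound and relatively complete with $w_r(c)$ ghost values, a number computed from the syntax of $c$. The ghost code is attached to atomic statements and tests. It never reads the program state and is the same for all specifications (Theorems 7, 10 and 11).
2. For $n>r$ sequential threads, $w_r(c)=W=L_1\cdots L_{n-r}$. At level 1 this is the exact worst case, for all $L_1,\dots,L_n$ (Theorem 13). At higher levels it is optimal within a factor $4\binom nr$, and exactly optimal when $L_{n-r+1}>n+rW^2$ (Theorem 17). In this sense each level saves one program counter.
3. At level 1, the worst case over all programs with $m$ atomic statements and tests is exactly $2^{m-1}$ ghost values (Corollary 14).
4. For every way of combining $m$ atomic statements by sequential and parallel composition, $w_r$ is within a factor $2(4m)^r$ of the worst case for programs of that shape (Theorem 16).

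The lower bounds hold even when ghost updates may read the whole state.

Several ingredients are known. Our outlines combine the Petri-net format of [10] with the levels of [3]. The assertions in the completeness proof are the usual disjunctions over control states [5, 10]; the new part of that proof is the smaller code of Lemma 9. The lower bounds use the Cartesian nature of thread-modular proofs [6], together with the fooling-set and counting methods of communication complexity [4].

Section 2 recalls PIMP and analyses its control flow. Section 3 presents the logic and proves soundness and completeness. Section 4 treats the verifier. Section 5 gives the examples that establish the lower bounds.

## 2 Operational semantics of PIMP

We use the language of [12]. The *basic* statements are `skip`, $x:=e$, $x:=T[e]$, $T[e_1]:=e_2$ and $T:=\mathit{Array}(\bar e)$. An *atomic* statement $a$ is a basic statement or $\mathtt{await}\ b\ \mathtt{then}\ cc$, where $cc$ is built from basic statements by sequencing and conditionals. Programs are

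$$c::=a\mid c;c\mid \mathtt{if}\,(b)\ c\ \mathtt{else}\ c\mid \mathtt{while}\ b\ \mathtt{do}\ c\mid c\parallel c .$$

A program without $\parallel$ is *sequential*.

A *state* $s=(\rho,\mu)$ consists of a partial map $\rho$ from a fixed finite set of program variables to integers, and a finite partial map $\mu$ from positive integers to integers. A basic statement $\alpha$ denotes its usual relation $[\![\alpha]\!]$ on states. Allocation chooses any fresh block. There is no successor when an expression or an address is undefined. The *tests* $b?$ and $\neg b?$ denote the identity on the states where $b$ is true and false, respectively. The relation $[\![cc]\!]$ is obtained by composition and union, and an `await` denotes $[\![b?]\!]$ followed by $[\![cc]\!]$.

Write $(c,s)$ for the configuration $\langle c\rangle_k\langle\rho\rangle_{env}\langle\mu\rangle_{mem}$. The empty computation $\cdot$ satisfies $\cdot\,;c=c$ and $\cdot\parallel c=c=c\parallel\cdot$. The program steps $\xrightarrow{P}$ are as follows.

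- $(a,s)\xrightarrow{P}(\cdot,s')$ if $(s,s')\in[\![a]\!]$.
- A conditional steps to the branch selected by its test.
- A loop $d=\mathtt{while}\ b\ \mathtt{do}\ d_1$ steps to $d_1;d$ or to $\cdot$, according to its test.
- A step of $c_1$ gives a step of $c_1;c_2$, of $c_1\parallel c_2$ and of $c_2\parallel c_1$.

We also fix a relation $E$ on states and allow environment steps $(c,s)\xrightarrow{E}(c,s')$ for $(s,s')\in E$. The case $E=\emptyset$ is called *closed*.

A *part* of $c$ is an occurrence of a subprogram that is not inside an `await`. The *size* $m(c)$ is the number of parts that are atomic statements, conditionals or loops.

**Definition 1.** Each part $d$ has two *points*, $\mathrm{in}\,d$ and $\mathrm{out}\,d$. A *move* $t$ consumes a set ${}^\bullet t$ of points, produces a set $t^\bullet$, and has a relation $[\![t]\!]$ on states. We start with two distinct points for $c$ and proceed downwards.

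- If $d=a$, there is a move from $\mathrm{in}\,d$ to $\mathrm{out}\,d$ with relation $[\![a]\!]$.
- If $d=d_1;d_2$, then $\mathrm{in}\,d_1=\mathrm{in}\,d$ and $\mathrm{out}\,d_2=\mathrm{out}\,d$, and $\mathrm{out}\,d_1=\mathrm{in}\,d_2$ is a new point.
- If $d=\mathtt{if}\,(b)\ d_1\ \mathtt{else}\ d_2$, then $\mathrm{in}\,d_1$ and $\mathrm{in}\,d_2$ are new, and $\mathrm{out}\,d_1=\mathrm{out}\,d_2=\mathrm{out}\,d$. Moves $b?$ and $\neg b?$ lead from $\mathrm{in}\,d$ to $\mathrm{in}\,d_1$ and $\mathrm{in}\,d_2$, respectively.
- If $d=\mathtt{while}\ b\ \mathtt{do}\ d_1$, then $\mathrm{in}\,d_1$ is new and $\mathrm{out}\,d_1=\mathrm{in}\,d$. Moves $b?$ and $\neg b?$ lead from $\mathrm{in}\,d$ to $\mathrm{in}\,d_1$ and $\mathrm{out}\,d$, respectively.
- If $d=d_1\parallel d_2$, the four points $\mathrm{in}\,d_i$, $\mathrm{out}\,d_i$ are new. A *fork* leads from $\{\mathrm{in}\,d\}$ to $\{\mathrm{in}\,d_1,\mathrm{in}\,d_2\}$. A *join* leads from $\{\mathrm{out}\,d_1,\mathrm{out}\,d_2\}$ to $\{\mathrm{out}\,d\}$.

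Forks and joins are *silent*, and their relation is the identity. The other moves are *visible*.

There are at most $4m(c)$ points. The points of $d$ and of its parts, other than $\mathrm{in}\,d$ and $\mathrm{out}\,d$, are the *inner* points of $d$.

**Definition 2.** The *markings* of $d$ are $\{\mathrm{in}\,d\}$, $\{\mathrm{out}\,d\}$ and the following sets: if $d=d_1\parallel d_2$, all unions of a marking of $d_1$ with a marking of $d_2$; otherwise, all markings of the components of $d$. A set of points is *concurrent* if it is contained in a marking. If ${}^\bullet t\subseteq M$, then $t$ is *enabled* at $M$, and we write $M\xrightarrow{t}(M\setminus{}^\bullet t)\cup t^\bullet$.

The set $\mathrm{Ctl}(d)$ of *control states* has an initial element $\bot_d$ and a final element $\top_d$.

- For an atomic statement it has just these two elements.
- For a sequence it is $\mathrm{Ctl}(d_1)\sqcup\mathrm{Ctl}(d_2)$ with $\top_{d_1}$ and $\bot_{d_2}$ identified. Here $\bot_d=\bot_{d_1}$ and $\top_d=\top_{d_2}$.
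- For a conditional it is $\{\bot_d\}\sqcup\mathrm{Ctl}(d_1)\sqcup\mathrm{Ctl}(d_2)$ with $\top_{d_1}$ and $\top_{d_2}$ identified as $\top_d$.
- For a loop it is $\mathrm{Ctl}(d_1)\sqcup\{\top_d\}$, with $\bot_d=\top_{d_1}$.
- For a parallel composition it is $\mathrm{Ctl}(d_1)\times\mathrm{Ctl}(d_2)$, with $\bot_d$ and $\top_d$ taken componentwise.

Put $N(d)=|\mathrm{Ctl}(d)|$.

Each marking $M$ lies over a control state $\pi(M)$. The map $\pi$ sends $\{\mathrm{in}\,d\}$ to $\bot_d$ and $\{\mathrm{out}\,d\}$ to $\top_d$. It extends the maps of the components, with $\pi(M_1\cup M_2)=(\pi M_1,\pi M_2)$ in the parallel case.

Each control state $u$ has a *residual* computation $\mathrm{res}_d(u)$. Put $\mathrm{res}_d(\bot_d)=d$ and $\mathrm{res}_d(\top_d)=\cdot$. For $u\in\mathrm{Ctl}(d_1)$ the residual is $\mathrm{res}_{d_1}(u);d_2$ in a sequence and $\mathrm{res}_{d_1}(u);d$ in a loop. For a pair it is $\mathrm{res}_{d_1}(u_1)\parallel\mathrm{res}_{d_2}(u_2)$. In the remaining cases it is the residual in the component. These clauses agree at identified states. We abbreviate $\mathrm{res}(\pi M)$ to $\mathrm{res}\,M$.

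By induction, no move inside $d$ consumes $\mathrm{out}\,d$, and a marking of $d$ with more than one point consists of inner points. This gives the following fact.

> **(F)** Suppose $d$ is not a parallel composition. A marking of $d$ that contains an inner point of a component $d_i$, or enables a move inside $d_i$, is a marking of $d_i$.

**Lemma 3.** *Let $M$ be a marking of $d$, and consider moves inside $d$.*

*(a) If $M\xrightarrow{t}M'$, then $M'$ is a marking. If $t$ is silent, then $\pi M'=\pi M$. If $t$ is visible and $(s,s')\in[\![t]\!]$, then $(\mathrm{res}\,M,s)\xrightarrow{P}(\mathrm{res}\,M',s')$.*

*(b) If $(\mathrm{res}\,M,s)\xrightarrow{P}(c',s')$, then some silent moves followed by a visible move $t$ lead from $M$ to a marking with residual $c'$, and $(s,s')\in[\![t]\!]$.*

*(c) If $\mathrm{res}\,M=\cdot$, then silent moves lead from $M$ to $\{\mathrm{out}\,d\}$.*

**Proof.** We use structural induction on $d$.

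**Case 1:** $d$ is atomic. All three claims hold by definition.

**Case 2:** $d$ is a sequence, a conditional or a loop. The test moves of $d$ match the steps of `if` and `while`. By (F), every other move takes place in a marking of a component. So (a) follows from the induction hypothesis and the rule for sequencing.

For (b) and (c), the markings $\{\mathrm{out}\,d\}$ and, for a conditional or loop, $\{\mathrm{in}\,d\}$ are immediate. Let $M$ be a marking of $d_i$. If $\mathrm{res}_{d_i}M\ne\cdot$, then $\mathrm{res}_dM\neq\cdot$ and its steps are those inherited from $\mathrm{res}_{d_i}M$, so the hypothesis applies. Otherwise silent moves lead to $\{\mathrm{out}\,d_i\}$. This point is $\mathrm{out}\,d$, or the loop head $\mathrm{in}\,d$, or the point $\mathrm{in}\,d_2$ of a sequence. In the last case apply the hypothesis for $d_2$.

**Case 3:** $d=d_1\parallel d_2$. The fork and the join preserve $\pi$, and every other move acts on one component. This gives (a). For (b), fork first if $M=\{\mathrm{in}\,d\}$, and apply the hypothesis to the component that steps. For (c), unless $M=\{\mathrm{out}\,d\}$, bring both components to their final points and join. ∎

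## 3 Matching logic for PIMP

A pattern has the form $\exists X(o=\langle c\rangle_k\langle\rho\rangle_{env}\langle\mu\rangle_{mem}\land\varphi)$. An *assertion* is a pattern without its computation cell. We add a cell $\langle g\rangle_{gh}$ for the ghost value.

Constraints are first-order formulas over the standard model. They may use integer addition, multiplication and order, lookup and definedness in maps, and quantifiers over integers and maps. The contents of a cell can always be replaced by a variable and an equation in the constraint. We therefore treat an assertion as a formula $A(s,g)$, and form conjunctions and disjunctions freely. Statements about assertions are meant for all values of their free logical variables. We assume that $E$ is first-order definable.

One repair to [12] is needed here. Its rule M-PAR combines the postconditions $\exists X(\cdots\land\varphi_1')$ and $\exists X(\cdots\land\varphi_2')$ into $\exists X(\cdots\land\varphi_1'\land\varphi_2')$, although the two witnesses for $X$ may differ. By M-SKIP and M-CONS, `skip` has both postconditions $\exists v(\cdots\land v=0)$ and $\exists v(\cdots\land v=1)$ for a fresh $v$. The rule then gives $\mathtt{skip}\parallel\mathtt{skip}$ an unsatisfiable postcondition. We use ordinary conjunction, with bound variables renamed apart.

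**Definition 4.** Let $P$ and $Q$ be assertions that do not mention the ghost. The correctness pair $\langle c\rangle P\Downarrow Q$ is *valid* if $s'\models Q$ whenever $s\models P$ and a finite sequence of program and environment steps leads from $(c,s)$ to $(\cdot,s')$.

We regard the environment as one more move $\mathsf{env}$, with ${}^\bullet\mathsf{env}=\mathsf{env}^\bullet=\emptyset$ and $[\![\mathsf{env}]\!]=E$.

**Definition 5.** A *proof outline of level* $r\ge1$ for $\langle c\rangle P\Downarrow Q$ consists of:

- a finite set $G$ of ghost values and an initial value $g_0\in G$;
- a definable update $\delta_t(s,g)\in G$ for each visible move $t$;
- an assertion $A(I)$ for each concurrent set $I$ with $1\le|I|\le r$.

For silent moves and for $\mathsf{env}$, put $\delta_t(s,g)=g$. For a concurrent set $U$, put

$$A[U]=\bigwedge\{A(I): I\subseteq U,\ 1\le|I|\le r\}.$$

Write $\{B\}\,t\,\{B'\}$ if $(s,g)\models B$ and $(s,s')\in[\![t]\!]$ imply $(s',\delta_t(s,g))\models B'$. Here and below $g$ ranges over $G$. The outline is *correct* if it meets the following obligations.

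**(O1)** $P\land g=g_0\Rightarrow A(\{\mathrm{in}\,c\})$ and $A(\{\mathrm{out}\,c\})\Rightarrow Q$.

**(O2)** Let $t$ be a move and let $F$ be disjoint from ${}^\bullet t$, with $F\cup{}^\bullet t$ concurrent. For every $I$ with $F\subseteq I\subseteq F\cup t^\bullet$ and $1\le|I|\le r$,

$$\{A[F\cup{}^\bullet t]\}\ t\ \{A(I)\}.$$

At level 1, the obligations with $F=\emptyset$ are the usual rules for the constructs of PIMP, with the consequence rule built in. Those with $F=\{p\}$ read $\{A(\{p\})\land A[{}^\bullet t]\}\,t\,\{A(\{p\})\}$, which is interference freedom. So level 1 with $|G|=1$ is the outline form of the repaired system of [12], without the rule M-CASE, which we do not need. Several ghost variables can be treated as one, by taking tuples of values.

**Lemma 6.** *For a correct outline, if $(s,g)\models A[M]$, $M\xrightarrow{t}M'$ and $(s,s')\in[\![t]\!]$, then $(s',\delta_t(s,g))\models A[M']$.*

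**Proof.** Let $I\subseteq M'$ with $1\le|I|\le r$, and put $F=I\setminus t^\bullet$. Then $F\subseteq M\setminus{}^\bullet t$. Hence $F\cup{}^\bullet t$ is concurrent and $A[M]$ implies $A[F\cup{}^\bullet t]$. Now apply (O2). ∎

A *run* is a sequence of triples $(M,s,g)$ in which consecutive triples are related by a move, as in Lemma 6. A triple is *certified* if $(s,g)\models A[M]$. For a correct outline, Lemma 6 and (O1) give two properties.

> **(R1)** If $s_0\models P$, every triple on a run from $(\{\mathrm{in}\,c\},s_0,g_0)$ is certified.
>
> **(R2)** Every run from a certified triple to the marking $\{\mathrm{out}\,c\}$ ends in a state satisfying $Q$.

**Theorem 7 (Soundness).** *A pair that has a correct outline is valid.*

**Proof.** By Lemma 3(b) and (c), an execution from $(c,s)$ to $(\cdot,s')$ yields a run from $(\{\mathrm{in}\,c\},s,g_0)$ to some $(\{\mathrm{out}\,c\},s',g)$. Apply (R1) and (R2). ∎

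For completeness, the idea is that an assertion indexed by $r$ points already knows where $r$ threads are. The ghost only has to record the others. The code must be maintainable by each move without knowing the unrecorded positions, also across forks and joins.

**Definition 8.** Put $w_0(d)=N(d)$. For $r\ge1$, put $w_r(a)=1$ for atomic $a$. For a sequence, conditional or loop, let $w_r(d)$ be the maximum of $w_r$ over its components. Finally, put

$$w_r(d_1\parallel d_2)=\min_{r_1+r_2=r,\ r_i\ge 0}w_{r_1}(d_1)\,w_{r_2}(d_2).$$

By induction, $w_r(d)\le N(d)$. A sequential program has $w_r=1$ for $r\geq1$. Hence, if $c=c_1\parallel\dots\parallel c_n$ has sequential threads with $N(c_i)=L_i$ and $L_1\le\dots\le L_n$, then for any bracketing

$$w_r(c)=L_1\cdots L_{n-r}\qquad(1\le r\le n).\tag{1}$$

**Lemma 9.** *For every part $d$ and $r\ge0$ there is a colouring $\chi:\mathrm{Ctl}(d)\to G$ with $|G|=w_r(d)$, bijective if $r=0$, and there are maps $\delta_t:G\to G$ for the visible moves inside $d$, with the following properties. Write $\chi(M)$ for $\chi(\pi M)$.*

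*(i) If $M\xrightarrow{t}M'$ and $t$ is visible, then $\chi(M')=\delta_t(\chi(M))$.*

*(ii) Let $U$ be concurrent in $d$, and suppose each point of $U$ lies in some marking of colour $g$. Then there is $J\subseteq U$ with $|J|\le r$ such that, for every marking $M\supseteq J$ of colour $g$, some marking $\widetilde M\supseteq U$ has $\pi\widetilde M=\pi M$.*

**Proof.** Call the markings in the hypothesis of (ii) the *witnesses*. Enlarging $J$ within $U$ preserves the conclusion about $M$.

Property (ii) is automatic when $|U|\le1$. If $|U|\le r$, take $J=U$ and $\widetilde M=M$. If $|U|=1$ and $r=0$, take the witness as $\widetilde M$ and use injectivity of $\chi$. So we may assume $|U|\ge2$ when checking (ii). We use structural induction on $d$, for all $r$ together.

**Case 1:** $d$ is atomic. Take $\chi$ constant if $r\geq1$ and bijective if $r=0$. Let $\delta_t$ be the constant $\chi(\top_d)$. All markings are singletons, so nothing remains to check.

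**Case 2:** $d$ is a sequence, a conditional or a loop. Let $\chi_i:\mathrm{Ctl}(d_i)\to G_i$ be the colourings of the components for the same $r$. We choose $\chi$ so that its restriction to $\mathrm{Ctl}(d_i)$ is $\iota_i\circ\chi_i$, for injections $\iota_i:G_i\to G$.

For $r=0$, any bijection $\chi$ has this form. For $r\ge1$ we have $|G|=\max_i|G_i|$. If there are two components, they share exactly one control state. So the injections must satisfy a single equation, which we arrange by composing one of them with a permutation of $G$. A control state outside the components receives any colour.

A test move of $d$ is enabled only at $\{\mathrm{in}\,d\}$, so a constant update satisfies (i). For a move inside $d_i$, transport its update along $\iota_i$ and extend it arbitrarily to $G$. Then (i) follows from (F).

For (ii), $U$ is concurrent in one component $d_i$ and consists of inner points of $d_i$. By (F), the witnesses are markings of $d_i$, and their $\chi_i$-colour is $g_i=\iota_i^{-1}(g)$. Take $J$ from the induction hypothesis.

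- If $r\ge1$, we may assume $J\ne\emptyset$. By (F), every $M\supseteq J$ of colour $g$ is a marking of $d_i$ of $\chi_i$-colour $g_i$. The hypothesis applies to it.
- If $r=0$, every $M$ of colour $g$ lies over the same control state as a witness. Apply the hypothesis to that witness.

**Case 3:** $d=d_1\parallel d_2$. Choose $r_1+r_2=r$ with $w_r(d)=w_{r_1}(d_1)w_{r_2}(d_2)$. Let $\chi_i$ be the colouring of $d_i$ for $r_i$, and put $\chi(u_1,u_2)=(\chi_1u_1,\chi_2u_2)$. A visible move inside $d_i$ updates the $i$-th coordinate. This gives (i).

For (ii), write $g=(g_1,g_2)$ and $U=U_1\cup U_2$, with $U_i$ concurrent in $d_i$. Each point of $U_i$ lies in a marking of $d_i$ of colour $g_i$. The hypothesis gives sets $J_i\subseteq U_i$ with $|J_i|\le r_i$. Put $J=J_1\cup J_2$.

Let $M\supseteq J$ have colour $g$. If $M$ is $\{\mathrm{in}\,d\}$ or $\{\mathrm{out}\,d\}$, then $J=\emptyset$, and we replace $M$ by $\{\mathrm{in}\,d_1,\mathrm{in}\,d_2\}$ or $\{\mathrm{out}\,d_1,\mathrm{out}\,d_2\}$ without changing $\pi M$. Now $M=M_1\cup M_2$, where $M_i\supseteq J_i$ has colour $g_i$. Take $\widetilde M=\widetilde M_1\cup\widetilde M_2$. ∎

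**Theorem 10 (Relative completeness).** *Let $c$ be a PIMP program and $r\ge1$. There are a set $G$ of size $w_r(c)$, an initial value, and updates $\delta_t:G\to G$, depending only on $c$ and $r$, with the following property. For every definable $E$, every valid pair $\langle c\rangle P\Downarrow Q$ has a correct outline of level $r$ with this ghost code.*

**Proof.** Take $\chi$ and $\delta_t$ from Lemma 9, and put $g_0=\chi(\bot_c)$. For $u\in\mathrm{Ctl}(c)$, let $R_u$ be the set of states $s$ such that $(\mathrm{res}(u),s)$ is reachable from some $(c,s_0)$ with $s_0\models P$.

The sets $R_u$ are definable by the standard arithmetization. By Lemma 3(b), only the finitely many computations $\mathrm{res}(u)$ occur in executions of $c$, and the one-step relations between them are definable. Gödel's $\beta$-function codes states, and finite sequences of configurations, by integers. So the existence of an execution is a first-order statement.

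Define

$$A(I)=\bigvee_{M\supseteq I}\bigl(g=\chi(M)\ \land\ s\in R_{\pi M}\bigr),$$

where $M$ ranges over the markings of $c$.

For (O1), every state satisfying $P$ lies in $R_{\bot_c}$. The only marking that contains $\mathrm{out}\,c$ is $\{\mathrm{out}\,c\}$, and every state in $R_{\top_c}$ satisfies $Q$ by validity.

For (O2), put $U=F\cup{}^\bullet t$. This set is nonempty, since $F=I$ when $t=\mathsf{env}$. Suppose $(s,g)\models A[U]$ and $(s,s')\in[\![t]\!]$. The assertions $A(\{p\})$ for $p\in U$ show that each point of $U$ lies in a marking of colour $g$. Take $J$ from Lemma 9(ii). As $r\ge1$, we may assume that $J$ is nonempty.

The assertion $A(J)$ gives a marking $M\supseteq J$ of colour $g$ with $s\in R_{\pi M}$. Lemma 9(ii) then gives a marking $\widetilde M\supseteq U$ over the same control state. Hence $\widetilde M\xrightarrow{t}M'$ for a marking $M'\supseteq F\cup t^\bullet\supseteq I$.

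If $t$ is visible, then $s'\in R_{\pi M'}$ by Lemma 3(a), and $\chi(M')=\delta_t(g)$ by Lemma 9(i). If $t$ is silent or is $\mathsf{env}$, then the control state and the ghost are unchanged, and $s'\in R_{\pi M'}$ because $s'=s$ or $(s,s')\in E$. In each case the disjunct of $A(I)$ for $M'$ holds after the move. ∎

## 4 Matching logic verifier for PIMP

The verifier of [12] takes interference freedom as an external premise of its parallel rule. The verifier below checks it by symbolic execution, together with all other obligations. Its only oracle decides implications between assertions.

The verifier rewrites a finite pool of patterns $\langle\kappa\rangle B$, where $\kappa$ is a list of instructions ending in an `assert`. Given an outline, the initial pool contains

$$\langle\mathtt{assert}\ A(\{\mathrm{in}\,c\})\rangle\,(P\land g=g_0),\qquad \langle\mathtt{assert}\ Q\rangle\,A(\{\mathrm{out}\,c\}),$$

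and, for each instance of (O2), the pattern

$$\langle\mathtt{ghost}\ \delta_t;\ \mathrm{act}(t);\ \mathtt{assert}\ A(I)\rangle\,A[F\cup{}^\bullet t].$$

Here $\mathrm{act}(t)$ is the atomic statement or test of a visible move, `skip` for a silent move, and $\mathsf{env}$ for the environment. For a program of size $m$, the initial pool has $O((4m)^{r+1})$ patterns.

In the rules below, $\alpha$ is a basic statement, a test or $\mathsf{env}$, and sequences are flattened into the list.

- **V-STEP:** $\langle\alpha;\kappa\rangle B\to\langle\kappa\rangle\,\exists s_1\,(B(s_1,g)\land(s_1,s)\in[\![\alpha]\!])$.
- **V-GHOST:** $\langle\mathtt{ghost}\ \delta;\kappa\rangle B\to\langle\kappa\rangle\,\exists g_1\in G\,(B(s,g_1)\land g=\delta(s,g_1))$.
- **V-AWAIT:** $\langle(\mathtt{await}\ b\ \mathtt{then}\ cc);\kappa\rangle B\to\langle b?;cc;\kappa\rangle B$.
- **V-IF:** $\langle(\mathtt{if}\,(b)\ cc_1\ \mathtt{else}\ cc_2);\kappa\rangle B\to\langle b?;cc_1;\kappa\rangle B,\ \langle\neg b?;cc_2;\kappa\rangle B$.
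- **V-ASSERT:** $\langle\mathtt{assert}\ B'\rangle B$ is removed if $\models B\Rightarrow B'$.

The verifier *accepts* if the pool becomes empty.

**Theorem 11.** *Given the oracle, the verifier terminates on every outline. For every PIMP pair $\langle c\rangle P\Downarrow Q$, definable $E$ and level $r\ge1$, the following are equivalent:*

1. *The pair is valid in the operational semantics.*
2. *The pair has a correct outline of level $r$.*
3. *The verifier accepts an outline of level $r$ for the pair with $w_r(c)$ ghost values.*

**Proof.** Give an `await` or a conditional weight 2 plus the weights of the statements inside it, and give every other instruction weight 1. Each rule replaces a pattern by at most two patterns of smaller total weight. So rewriting terminates.

Call $\langle\kappa_0;\mathtt{assert}\ B'\rangle B$ *true* if the image of $B$ under $\kappa_0$ is contained in $B'$. V-STEP and V-GHOST compute exact images. V-AWAIT and V-IF unfold the definition of $[\![\cdot]\!]$. So for each of these four rules, the pattern on the left is true if and only if all patterns on the right are true.

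One of the four rules applies to every pattern whose list is more than a single `assert`. V-ASSERT removes exactly the true patterns among the rest. The verifier therefore accepts if and only if every initial pattern is true, that is, if and only if the outline is correct.

This gives $3\Rightarrow2$. Theorem 7 gives $2\Rightarrow1$, and Theorem 10 gives $1\Rightarrow3$. ∎

## 5 Application Examples

In the producer–consumer program of [12], each thread is a loop around five atomic statements and has 7 control states. So $w_1=7$. One fixed ghost with 7 values supports a level-1 proof of every valid specification of that program, whereas the two program counters have 49 joint values.

The remaining examples show how far such savings can go. All pairs in this section are closed.

**Definition 12.** Let $2\le L_1\le\dots\le L_n$ and $1\le r<n$. Consider all valid pairs whose program is a parallel composition of $n$ sequential threads with $L_1,\dots,L_n$ control states. Let $\gamma_r(L_1,\dots,L_n)$ be the least $\gamma$ such that each of these pairs has a correct outline of level $r$ with at most $\gamma$ ghost values.

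The ghost code in this definition may depend on the specification and may read the state.

**Theorem 13.** *For all $n\ge2$ and $2\le L_1\le\dots\le L_n$,*

$$\gamma_1(L_1,\dots,L_n)=L_1\cdots L_{n-1}.$$

**Proof.** The upper bound is Theorem 10 together with (1).

For the lower bound put $q=L_n$. Let thread $i$ be a sequence of $L_i-1$ copies of $x:=(x+1)\bmod q$, and let $m=\sum_i(L_i-1)$. The precondition describes a single state, with $x=0$ and empty memory. The postcondition is $x=m\bmod q$. This pair is valid. Fix a correct outline of level 1.

For a vector $v$ with $0\le v_i<L_i$, let $M_v$ be the marking that has one point in each thread $i$, namely the point after its first $v_i$ statements. Let $V$ be the set of such vectors with $\sum_iv_i\equiv0\pmod q$. The first $n-1$ coordinates of $v\in V$ are arbitrary and determine the last, so $|V|=L_1\cdots L_{n-1}$.

For $v\in V$, perform all forks and then $v_i$ statements of each thread $i$. This run ends in a triple $(M_v,s,g_v)$, where $s$ is again the initial state. The triple is certified by (R1).

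Suppose $g_v=g_{v'}$ for distinct $v,v'\in V$. Choose $i$ with $v_i\ne v_i'$, and let $v''$ be $v$ with its $i$-th coordinate replaced by $v'_i$. Every point of $M_{v''}$ lies in $M_v$ or in $M_{v'}$. Since the level is 1, the triple $(M_{v''},s,g_v)$ is certified.

From this triple, run the remaining statements and the joins. The final value of $x$ is congruent to $m-\sum_jv_j''\equiv m-(v_i'-v_i)$ modulo $q$. As $0<|v_i'-v_i|<q$, the postcondition fails, contradicting (R2). So the values $g_v$ are pairwise distinct, and $|G|\ge|V|$. ∎

The same proof applies if separate ghost-only assignments may be inserted into the threads. Take for $M_v$ the points immediately after the $v_i$-th original statements, or the initial point when $v_i=0$.

**Corollary 14.** *Every valid pair whose program has size $m$ has a correct outline of level 1 with at most $2^{m-1}$ ghost values. For every $m$, some such pair needs $2^{m-1}$ values.*

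**Proof.** The value of $N$ is 2 for an atomic statement. It is $N_1+N_2-1$ for a sequence, $N_1+N_2$ for a conditional, $N_1+1$ for a loop and $N_1N_2$ for a parallel composition, where $N_i=N(d_i)$. Induction gives $N(c)\le2^m$.

A second induction, using $w_1(d_1\parallel d_2)\le w_1(d_1)N(d_2)$, gives $w_1(c)\le N(c)/2$. Theorem 10 now gives the upper bound. The lower bound is trivial for $m=1$. For $m\ge2$ use the program of Theorem 13 with $n=m$ and all $L_i=2$. ∎

The extremal program has one shared variable, which holds a single bit. We can also determine the exact cost of the textbook example.

**Proposition 15.** *Consider $n\ge2$ parallel copies of $x:=x+1$, with precondition $x=0$ and postcondition $x=n$. The least number of ghost values in a correct outline of level 1 is $\binom n{\lfloor n/2\rfloor}$.*

**Proof.** For the lower bound, fix an initial state and argue as in Theorem 13, with $V$ the set of vectors in $\{0,1\}^n$ whose sum is $\lfloor n/2\rfloor$. Their markings are all reached in the same state. The mixed vector $v''$ has a different sum, so the run from it ends with $x\ne n$.

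For the upper bound, number the subsets of $\{1,\dots,n\}$ of each size, starting from 0. Say that $(x,g)$ *codes* $D$ if $x=|D|$ and $g$ is the number of $D$. Put $g_0=0$. When $(x,g)$ codes a set $D$ with $i\notin D$, thread $i$ updates $g$ to the number of $D\cup\{i\}$. Otherwise it leaves $g$ unchanged.

At $\mathrm{in}\,d$, assert that $(x,g)$ codes a set containing no thread of $d$. At $\mathrm{out}\,d$, assert that it codes a set containing all threads of $d$. Then (O1), the forks and the joins are immediate. Under its precondition, the move of thread $i$ changes the coded set only by adding $i$. So it establishes its own postcondition and preserves the assertions of every part that does not contain thread $i$. ∎

At level 2 and above, a mixture of two certified markings need not be certified. We use instead a program that consults a table at its current control state and then forgets that control state. Let $e_r$ denote the $r$-th elementary symmetric polynomial.

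**Theorem 16.** *Let $c_0$ be built from $m$ atomic statements by $;$ and $\parallel$ only, let $N=N(c_0)$, and let $r\ge1$. One can replace the atomic statements of $c_0$ to obtain a program $c$, and choose a valid pair for $c$, such that every correct outline of level $r$ satisfies*

$$|G|\ge\frac{N-m-1}{(4m)^r}\qquad\text{and}\qquad w_r(c)\le2(4m)^r\,|G|.$$

*If $c_0$ is a parallel composition of $n\ge r$ sequential threads with $L_1,\dots,L_n$ control states, then also*

$$|G|\ge\frac{N-m-1}{e_r(L_1,\dots,L_n)}.\tag{2}$$

**Proof.** *The program.* Number the atomic statements from left to right, and replace the $j$-th by the following statement $a_j$. The powers of two are numerals.

```
await true then (
  y := y + 2^(j-1);
  if (z = 0) ( if (y > 2^j) ( z := T[y]; y := 0 ) else skip )
  else skip )
```

The precondition says that $\rho=\{y\mapsto0,z\mapsto0,T\mapsto1\}$ and that the memory consists of an array $T$ holding an arbitrary table $h:\{0,\dots,2^m-1\}\to\{1,2\}$. The postcondition is

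$$z=0\ \lor\ z=T[2^m-1-y].$$

For $D\subseteq\{1,\dots,m\}$ put $\#D=\sum_{j\in D}2^{j-1}$. As long as $z=0$, we have $y=\#D$, where $D$ is the set of executed statements. The table is read at most once. If this happens when the executed set becomes $D$, then $z=h(\#D)$ from then on, and the final value of $y$ is $2^m-1-\#D$. So the pair is valid.

*Control states.* Write $i\prec j$ if some part $d_1;d_2$ has $a_i$ in $d_1$ and $a_j$ in $d_2$. This is a partial order, and $i\prec j$ implies $i<j$. Call its down-closed sets *ideals*. An ideal of $d_1\parallel d_2$ is a pair of ideals. An ideal of $d_1;d_2$ is an ideal of $d_1$, or all of $d_1$ together with an ideal of $d_2$.

Induction therefore identifies the $N$ control states with the ideals, each control state being the set of executed statements. The same induction shows that $a_j$ can be fired, after silent moves, from any marking over $D$, provided $j\notin D$ and $D\cup\{j\}$ is an ideal.

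Let $\mathcal D$ be the family of ideals with at least two maximal elements. The other ideals are the empty one and the $m$ principal ones, so $|\mathcal D|=N-m-1$.

For $D\in\mathcal D$, choose a $\prec$-maximal $j\in D$ that is not the largest number in $D$. Fix a sequence of moves from $\{\mathrm{in}\,c\}$ that executes $D\setminus\{j\}$ in increasing order and then executes $a_j$. Let $M_D$ be the marking it reaches. Neither the sequence nor $M_D$ depends on $h$.

During the increasing phase, $y<2^i$ after the addition in $a_i$, so the table is not read. After the addition in $a_j$ we have $y=\#D\ge2^{j-1}+2^j$, so the table is read. The sequence thus ends with $y=0$ and $z=h(\#D)$.

*The outline determines the table on $\mathcal D$.* Fix a correct outline of level $r$. Let $s_h$ be the initial state with table $h$, modified so that $z=1$. For $g\in G$ put

$$Z_{h,g}=\{D\in\mathcal D:(s_h,g)\models A[M_D]\}.$$

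We claim that

$$\bigcup_{g\in G}Z_{h,g}=\{D\in\mathcal D:h(\#D)=1\}.\tag{3}$$

If $h(\#D)=1$, the chosen sequence reaches $(M_D,s_h,g)$ for some $g$, and $D\in Z_{h,g}$ by (R1).

Conversely, let $D\in Z_{h,g}$. Run from the certified triple $(M_D,s_h,g)$ to $\{\mathrm{out}\,c\}$. Since $z=1$ throughout, each remaining statement only adds to $y$. The run ends with $y=2^m-1-\#D$, and (R2) gives $h(\#D)=1$. This proves (3).

*Counting.* Let $\mathcal K$ be the family of all nonempty concurrent sets with at most $r$ points. Then $|\mathcal K|\le(4m)^r$, and

$$A[M_D]\iff\bigwedge\{A[K]:K\in\mathcal K,\ K\subseteq M_D\}.\tag{4}$$

So $Z_{h,g}$ is determined by the truth values at $(s_h,g)$ of the $|\mathcal K|$ assertions $A[K]$. The left side of (3) therefore takes at most $2^{|G||\mathcal K|}$ values as $h$ varies. The right side takes all $2^{|\mathcal D|}$ values. Hence

$$|G|\,|\mathcal K|\ge N-m-1.$$

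This is the first inequality. It gives $w_r(c)\le N\le(4m)^r|G|+m+1\le2(4m)^r|G|$.

For $n$ sequential threads, choose the sequences of moves to perform all forks first and no joins. Then $M_D$ has exactly one point in each thread. So (4) also holds when $\mathcal K$ consists only of the sets of $r$ points from $r$ distinct threads. Thread $i$ has $L_i$ points, so there are $e_r(L_1,\dots,L_n)$ such sets. This gives (2). ∎

**Theorem 17.** *Let $2\le r<n$ and $2\le L_1\le\dots\le L_n$, and put $W=L_1\cdots L_{n-r}$. Then*

$$\frac{W}{4\binom nr}\le\gamma_r(L_1,\dots,L_n)\le W.$$

*If $L_{n-r+1}>n+rW^2$, then $\gamma_r(L_1,\dots,L_n)=W$.*

**Proof.** The upper bound is Theorem 10 together with (1). For the lower bounds, apply (2) to threads that are sequences of $L_i-1$ atomic statements. Put $H=L_{n-r+1}\cdots L_n$, so that $N=WH$.

Every ideal that meets both of the first two threads lies in $\mathcal D$. Hence $N-m-1\ge N(1-1/L_1)(1-1/L_2)\ge N/4$. Also $e_r(L_1,\dots,L_n)\le\binom nrH$. This gives the general lower bound.

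Now put $\Lambda=L_{n-r+1}$ and assume $\Lambda>n+rW^2$. As every $L_i\ge2$, we have $L_1+\dots+L_{n-r}\le W$. Group the terms of $e_r$ by the number $j$ of factors taken from the first $n-r$ threads. This gives

$$e_r(L_1,\dots,L_n)\le\sum_{j=0}^rW^j\binom rj\frac H{\Lambda^j}=H\Bigl(1+\frac W\Lambda\Bigr)^r.$$

Since $r\ge2$, we have $H\ge\Lambda L_n$, so $m+1\le nL_n\le nH/\Lambda$. Using (2) and $(1+x)^{-r}\ge1-rx$ for $x\geq0$, we obtain

$$\gamma_r\ge\Bigl(W-\frac n\Lambda\Bigr)\Bigl(1-\frac{rW}\Lambda\Bigr)\ge W-\frac{n+rW^2}{\Lambda}>W-1.$$

As $\gamma_r$ is an integer, it equals $W$. ∎

None of the lower bounds uses definability of the assertions or of the updates. They also hold if a different outline may be chosen for each initial state. Theorem 13 has only one initial state, and the count in Theorem 16 never compares the assertions used for different tables. So neither a case split on the precondition nor logical variables that remember the initial state can lower them.

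## 6 Conclusion and Future Work

With a finite ghost variable, matching logic for PIMP and its verifier agree with the operational semantics in both directions, relative to first-order validity. For sequential threads at level $r$, it is enough to record the positions of all but the $r$ longest threads. In the worst case this is exactly optimal at level 1, and at higher levels when the $r$ longest threads are long enough.

For $r\ge2$ and threads of comparable length, our bounds still differ by a factor of at most $4\binom nr$. The exact worst case for an individual nested shape is also open. Our upper bound attaches ghost updates to tests, as in [10], and we have not determined the optimum for programs with tests when this is forbidden. Finally, the bounds count shared ghost values. They do not measure the size of assertions, and they do not cover separation logics in which ghost resources are divided among the threads.
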